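# Minimum area of gridworlds whose state complexes classify the braid group

Claude

*Autonomous unpublished manuscript*

## Abstract

Burns & Tang introduced a modified state complex to record how agents in a gridworld braid around one another. They asked at what density of agents it stops being a classifying space for the braid group. We determine the largest such density over agent-only rooms of all shapes. For $n\ge2$ agents, we prove that if the natural map from the modified state complex to the configuration space of the plane is a homotopy equivalence, then the room has at least $n^2$ cells. For $n\ge6$, the same bound holds whenever the complex is abstractly a $K(B_n,1)$. The bound is exact, and we construct $2^{n-1}$ rooms that attain it, ranging from a square to a pyramid. They come from a complete criterion for rooms made of nested rows, which extends Plachta's theorem for rectangles. Our method also confirms, for cycles that enclose no untouched cell, an expectation of González, Kahle & Wawrykow that a 'wheel' of $n$ hard squares occupies at least $n^2$ cells.

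## 1 Introduction

A discrete model of a moving system is most useful when it has the same topology as the system it replaces. For $n$ indistinguishable points moving in the plane, the configuration space is a classifying space for the braid group $B_n$ [FN62]. Agents in a gridworld take up space, however, and in a cramped room some motions and some deformations between motions become impossible. It is natural to ask how much space a faithful model needs.

Burns & Tang [BT22] modified the state complexes of Abrams, Ghrist & Peterson [AG04, GP07] by filling in the 4-cycles traced by a single agent in a $2\times2$ block. They hypothesised that the result is a classifying space for $B_n$ in a sufficiently large room, and asked whether there is a critical density at which this changes. For rectangular rooms, the answer can be read from the literature on hard squares. The modified state complex is the unordered version of a cube complex studied by Alpert, Bauer, Kahle, MacPherson & Spendlove [ABK+23]. Plachta [Pla21] showed that hard squares in a rectangle have the homotopy type of points in the plane exactly when both sides are at least $n$. Later work treats fundamental groups and individual homology groups in more crowded rectangles [AGK25, GKW26, PWZ26]. But a room can have alcoves, corridors and pillars, and one might hope to save space with a well-chosen shape. The rectangular theory only constrains the bounding box of such a room, which gives a lower bound linear in $n$.

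Our main contribution is an exact lower bound that holds for every shape. If the natural map from the modified state complex of $n\ge2$ agents to the configuration space of the plane is a homotopy equivalence, then the room has at least $n^2$ cells (Theorem 5.5). We also decide exactly when this map is an equivalence for rooms made of nested rows (Theorem 3.1), and so obtain $2^{n-1}$ rooms with precisely $n^2$ cells. The largest attainable density is therefore $1/n$.

The closest earlier work is that of González, Kahle & Wawrykow [GKW26, Remark 2.5]. They realise one top-dimensional homology class, the wheel, in both a square and a pyramid of $n^2$ cells, and they expect that no realisation is smaller. We show that the pyramid has the entire homotopy type of the planar configuration space, and we prove their bound for cycles that enclose no untouched cell (Corollary 6.2).

Testing a container by restricting cohomology classes of the planar configuration space is an idea we take from Alpert [Alp17]; see also [BBK14]. Our use of small triangles is in the spirit of Gromov's filling arguments [Gro83], and our upper bound uses the 'sequence pair' relations from chip design [MFNK96]. The new ingredient is a vanishing theorem that is exact at the scale of a single cell (Theorem 5.2).

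## 2 State complex of a room

A *room* is a finite set $R\subset\mathbb Z^2$ of *cells*, and all other lattice points are *walls*. We assume nothing about its shape. All distances and lengths are taken in the norm $\|(x,y)\|=\max(|x|,|y|)$. In the diagonal coordinates $u=x+y$ and $v=x-y$, this norm is $(|u|+|v|)/2$.

The *floor* $P$ of the room is the union of those vertices, unit edges and unit squares of the grid whose vertices all lie in $R$. Equivalently,
$$P=\{z\in\mathbb R^2:\ \|z-w\|\ge1\text{ for every wall }w\}.$$
We call $R$ *pillar-free* if $\mathbb R^2\setminus P$ is connected.

A state places $n$ indistinguishable agents on distinct cells. A *Move* slides one agent along an edge of $P$, and a *dance* takes one agent around a square of $P$. Each cube of the modified state complex corresponds to a collection of Moves and dances with disjoint supports, with the remaining agents standing still. We can therefore restate the definition in [BT22] as follows.

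**Definition 2.1** (Modified state complex). Let $D_n(R)\subset P^n$ be the union of all products of $n$ pairwise disjoint closed faces of $P$. The *modified state complex* is the quotient $\mathcal S'_n(R)=D_n(R)/S_n$ by the symmetric group.

We number the agents $0,\dots,n-1$ and write $z_i=(x_i,y_i)$ for their positions. Let $F_n$ be the space of $n$-tuples of distinct points in the plane, and let
$$X_n(R)=\{z\in P^n:\ \|z_i-z_j\|\ge1\text{ for }i\ne j\}$$
be the space of $n$ hard unit squares in the room. The inclusions $D_n(R)\subset X_n(R)\subset F_n$ induce the *braiding map* $\beta:\mathcal S'_n(R)\to F_n/S_n$, whose target is a $K(B_n,1)$.

**Definition 2.2** (Classifying room). A room is *$n$-classifying* if its braiding map is a homotopy equivalence.

**Lemma 2.3.** *A room is $n$-classifying if and only if $X_n(R)\hookrightarrow F_n$ is a homotopy equivalence.*

*Proof.* For a rectangle, $X_n$ deformation retracts onto $D_n$ [ABK+23, Theorem 3.5]. That retraction is built one cube of the grid in $\mathbb R^{2n}$ at a time, and each step stays within its closed cube [ABK+23, Lemma 3.4]. If we enclose $R$ in a rectangle, the retraction thus preserves the subcomplex $P^n$ and retracts $X_n(R)$ onto $D_n(R)$. Since $S_n$ acts freely, $\beta$ is a homotopy equivalence exactly when the map of covers $D_n(R)\to F_n$ is one. ∎

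## 3 Exploring stacked rooms

A *stack* of height $q$ is a room made of nested rows:
$$R=\{(x,y)\in\mathbb Z^2:\ 0\le y<q,\ l_y\le x\le r_y\},$$
where $l_0\le\dots\le l_{q-1}\le r_{q-1}\le\dots\le r_0$ are integers. Rectangles, Young diagrams and pyramids are all stacks.

**Theorem 3.1** (Classifying stacks). *Let $n\ge2$. A stack is $n$-classifying if and only if $q\ge n$ and*
$$r_b-l_a\ \ge\ 2n-2-a-b\qquad\text{for all }0\le a,b\le n-1\text{ with }a+b\ge n-1.\tag{1}$$

The proof is in Appendix A.5. For a rectangle, the condition says that both sides are at least $n$, which recovers Plachta's criterion. It also allows many other shapes of the same area.

**Corollary 3.2.** *For $n\ge2$ there are at least $2^{n-1}$ rooms, distinct up to translation, which are $n$-classifying and have exactly $n^2$ cells.*

*Proof.* Take $q=n$ and $l_0=0$. Choose each increment $l_{a+1}-l_a$ freely from $\{0,1\}$, and set $r_b=l_{n-1-b}+n-1$. This defines a stack with $\sum_b(r_b-l_b+1)=n^2$ cells. If $a+b\ge n-1$, then $l_a-l_{n-1-b}\le a+b-(n-1)$, which is (1). ∎

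```
o o o      . o o .      . o o .      . . o . .
o o o      o o o .      . o o o      . o o o .
o o o      o o o o      o o o o      o o o o o
```

*Figure 1: The rooms of Corollary 3.2 for three agents, with cells drawn as `o`. Choosing every increment to be 0 gives the square, and choosing every increment to be 1 gives the pyramid.*

Only one of these rooms contains an $n\times n$ block, so a lower bound on area cannot come from finding a large square. What they share is visible along their diagonals. In each room of Figure 1, the diagonals in either direction have lengths $1,1,2,2,3$ in some order. We will show that diagonals at least this long are forced.

## 4 Everybody in orbit

Imagine agent $0$ standing still while every other agent circles it at its own pace. To detect this motion, consider the map that records the direction from agent $0$ to each of the others:
$$\Gamma:F_n\to(S^1)^{n-1},\qquad \Gamma(z)=\left(\frac{z_j-z_0}{|z_j-z_0|}\right)_{j=1}^{n-1},$$
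where $|\cdot|$ is the Euclidean norm.

**Definition 4.1** (Orbit class). The *orbit class* $\omega\in H^{n-1}(F_n;\mathbb F_2)$ is the pullback under $\Gamma$ of the top class of the torus. A room *carries* $\omega$ if the restriction of $\omega$ to $X_n(R)$ is non-zero.

Placing agent $0$ at the origin and agent $j$ on the circle of radius $j$ gives a section of $\Gamma$. This torus represents the *wheel* class of [GKW26], and $\omega$ evaluates to $1$ on it. Hence $\omega\neq0$, and every $n$-classifying room carries $\omega$.

The class $\omega$ counts the occasions on which every other agent lies on a ray issuing from agent $0$. We are free to bend these rays, and to bend them differently for different agents. If they can always be routed to nearby walls, there is not enough space for the agents to line up on them. The next section makes this precise.

## 5 The critical density

Fix a total order on the walls. A *triangle* is a triple of walls $a<b<c$, which may be collinear.

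**Definition 5.1** (Small triangles). A triangle $a<b<c$ is *small* if its perimeter is at most $2n+1$ and
$$(\|a-b\|,\|b-c\|,\|a-c\|)\ne(n,n,1).$$
A finite set of triangles *covers the floor* if

- every side belonging to an odd number of the triangles is a segment disjoint from $P$; and
- almost every point of some neighbourhood of $P$ lies in an odd number of the solid triangles.

**Theorem 5.2** (Triangle obstruction). *Let $n\ge2$. If the floor of a pillar-free room is covered by small triangles, then the room does not carry $\omega$.*

We prove this in Appendix A.2. A room that carries $\omega$ must therefore contain a wall-free copy of any shape whose inscribed triangles are small. We apply this to tilted rectangles and to squares. A *diagonal* is a line on which $x-y$ is a constant integer.

**Theorem 5.3** (Unavoidable shapes). *Let $n\ge2$, and let $R$ be a pillar-free room that carries $\omega$. Then*

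1. *for each $1\le k\le n$, at least $2(n-k)+1$ diagonals contain $k$ or more cells of $R$;*
2. *$|R|\ge n^2$; and*
3. *$R$ contains a square block of side $\lfloor(2n+1)/3\rfloor$.*

The proof is in Appendix A.3. Pillars are dealt with by the following result, proved in Appendix A.4.

**Proposition 5.4.** *Let $n\ge3$, and suppose $\mathcal S'_n(R)$ is connected with fundamental group isomorphic to $B_n$. Then $R$ is pillar-free. If moreover $n\ge6$, the braiding map induces an isomorphism on fundamental groups.*

**Theorem 5.5** (Critical density). *Let $n\ge2$.*

- *The least number of cells in an $n$-classifying room is exactly $n^2$. Equivalently, the greatest density $n/|R|$ of such a room is $1/n$.*
- *If $n\ge6$, every room whose modified state complex is a $K(B_n,1)$ is $n$-classifying, and so has at least $n^2$ cells.*

*Proof.* Corollary 3.2 supplies rooms with $n^2$ cells. For $n\ge3$, an $n$-classifying room carries $\omega$ and is pillar-free by Proposition 5.4, so Theorem 5.3 gives the lower bound. For $n=2$, a room with at most three cells has a modified state complex that is empty or a forest, whereas $B_2\cong\mathbb Z$. The second item follows from Proposition 5.4, because a map between aspherical complexes that is an isomorphism on fundamental groups is a homotopy equivalence. ∎

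## 6 Applications

We can also say exactly how large a square of open floor a classifying room must have.

**Corollary 6.1.** *For $n\ge2$, every $n$-classifying room contains a square block of side $\lfloor(2n+1)/3\rfloor$, and this is best possible.*

*Proof.* The claim is trivial for $n=2$, and follows from Proposition 5.4 and Theorem 5.3 for $n\ge3$. A block of side $h$ fits in the pyramid of Corollary 3.2 only if $h\le 2n-1-2(h-1)$, that is, $3h\le2n+1$. ∎

Since Theorem 5.3 uses only one cohomology class, it applies to individual cycles.

**Corollary 6.2** (Size of a wheel). *Let $n\ge2$, and consider a cycle of configurations of $n$ hard open unit squares that represents the wheel in $H_{n-1}(F_n;\mathbb F_2)$. Let $R_0$ be the set of grid cells that the squares overlap. Form $R$ by adding to $R_0$ the walls it encloses, meaning those in bounded components of the complement of its floor. Then $|R|\ge n^2$. In particular, $|R_0|\ge n^2$ if $R_0$ encloses no wall.*

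*Proof.* The room $R$ is pillar-free. The cycle lies in $X_n(R)$ and $\omega$ evaluates to $1$ on it, so Theorem 5.3 applies. ∎

**Remark 6.3.** For $n\ge3$, no classifying room avoids the dangerous states found in [BT22]. Appendix A.4 shows that such a room is connected, contains a $2\times2$ block, and has at least $n+3$ cells. Put one agent outside the block next to one of its corners, a second agent on the opposite corner, and the others elsewhere outside the block. The first agent can then interrupt the dance of the second, so Gromov's Link Condition fails.

## 7 Conclusions and future directions

For $n\ge2$ agents, no choice of room lets the modified state complex reproduce the planar configuration space above density $1/n$, and exponentially many rooms do so at exactly that density. The obstruction is metric: a pillar-free floor covered by small triangles has no space for $n-1$ agents to orbit a common centre.

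Several questions remain. We have not classified all the $n$-classifying rooms with $n^2$ cells, nor extended the criterion of Theorem 3.1 beyond stacks. Corollary 6.2 counts enclosed cells as well as touched ones, so the expectation in [GKW26] is still open for cycles that surround untouched cells. The restriction $n\ge6$ in Theorem 5.5 comes only from the classification of braid group endomorphisms that we quote.

Our results are limited to planar, agent-only gridworlds, and they concern the full homotopy type. They do not say that the fundamental group alone requires $n^2$ cells. Indeed, in rectangles the first homology is already correct at far higher densities [PWZ26].

## A Appendix

### A.1 Background on chains, queues and tripods

Throughout A.1 and A.2, the room is pillar-free and coefficients lie in $\mathbb F_2$. Fix an open square $U\supset P$ and a wall $o\notin\overline U$. For each wall $a$, fix a polygonal *escape path* $e_a$ from $a$ to $o$ that misses $P$.

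**Chains.** We use compact semialgebraic chains [MP11, Appendix]. A $k$-chain is a compact semialgebraic set of dimension at most $k$, taken up to sets of lower dimension, and addition is symmetric difference. Boundaries of products obey the Leibniz rule. Chains can be pushed forward by continuous semialgebraic maps, compatibly with boundaries, by counting the preimages of a generic point modulo 2. Any finite collection of chains can be triangulated, so cycles represent ordinary homology classes. Every 1-cycle in the plane bounds exactly one 2-chain.

A placement of some of the agents is *legal* if they all lie in $P$ at mutual distances at least $1$. A chain of placements is

- *negligible* if its support contains no legal placement;
- *closed* if its boundary is negligible; and
- *exact* if it differs from a boundary by a negligible chain.

We write $\equiv$ for equality up to negligible chains. Consider products of chains on disjoint sets of agents. A product with a negligible factor is negligible. By the Leibniz rule, the product of a closed chain and an exact chain is exact.

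Legally placed agents are at distance at least $1$ from each other and from every wall. This gives the following count.

> $(\ast)$ A path of length $d$ that starts at a wall holds at most $d$ legally placed agents. If it ends at another wall, it holds at most $d-1$.

**Queues.** Let $\eta:[0,d]\to\mathbb R^2$ be a polygonal path and $I=(i_1,\dots,i_k)$ a list of distinct agents. The *queue* $\eta\langle I\rangle$ is the pushforward of the simplex $\{0\le t_1\le\dots\le t_k\le d\}$ under the map $z_{i_l}=\eta(t_l)$. An empty queue is omitted from products.

**Lemma A.1.** *If both endpoints of $\eta$ are walls and $I$ is non-empty, then $\eta\langle I\rangle$ is exact.*

*Proof.* The escape paths give a path $\eta'$ with the same endpoints that misses $P$. Move the queue along the straight-line homotopy from $\eta$ to $\eta'$. The resulting chain has boundary $\eta\langle I\rangle+\eta'\langle I\rangle$, together with faces on which two agents coincide or an agent is at a wall. Every term but the first is negligible. ∎

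**Tripods.** Given distinct walls $a,b,c$, let $s$ be their coordinatewise median in the coordinates $(u,v)$. Let $Y_a$ be the segment from $a$ to $s$, and let $\rho_a$ be its length. Define $Y_b,Y_c,\rho_b,\rho_c$ likewise. Since the norm is $(|u|+|v|)/2$, we have $\|a-b\|=\rho_a+\rho_b$, and similarly for the other pairs. Thus any two of these *arms* form a geodesic, and $Y=Y_a\cup Y_b\cup Y_c$ is a tripod, in which one arm may have length zero. The total length of $Y$ is half the perimeter of the triangle.

Let $G_{ab}$ be the 2-chain in the plane with
$$\partial G_{ab}=Y_a+Y_b+e_a+e_b,$$
and define $G_{ac}$ and $G_{bc}$ in the same way. Uniqueness gives $G_{ab}=G_{ac}+G_{bc}$.

**Lemma A.2.** *Suppose the perimeter is at most $2n+1$, and $n-1$ agents are legally placed on $Y$. Then none of them is at $s$. If the arms hold $n_a,n_b,n_c$ agents, then*
$$\rho_a=n_a+\tfrac12,\qquad\rho_b=n_b+\tfrac12,\qquad\rho_c=n_c+\tfrac12 .$$

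*Proof.* An agent at $s$ would lie on all three arms. Then $(\ast)$ would give $\rho_a+\rho_b+\rho_c\ge n+1$, which exceeds half the perimeter. So no agent is at $s$, and $n_a+n_b+n_c=n-1$. By $(\ast)$ we have $\rho_a+\rho_b\ge n_a+n_b+1$, along with two similar inequalities. Their sum says that the perimeter is at least $2n+1$, so all three are equalities. ∎

An *arrangement* is a product
$$\Xi=Y_a\langle I\rangle\times Y_b\langle J\rangle\times Y_c\langle K\rangle,$$
where the lists $I,J,K$ partition all the agents except one. In a product such as $\Xi\times G_{ab}$, the last factor gives the position of the remaining agent.

**Lemma A.3.** *Suppose the perimeter is at most $2n+1$. If $K$ is non-empty, then $\Xi\times G_{ab}$ is exact. The same holds with $a,b,c$ and their lists permuted.*

*Proof.* We may assume that $\Xi$ is not negligible. By Lemma A.2 and $(\ast)$, the arm $Y_a$ cannot hold more than $|I|$ agents, and $Y_b$ cannot hold more than $|J|$.

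We claim that $M=Y_a\langle I\rangle\times Y_b\langle J\rangle\times G_{ab}$ is closed. Its boundary has three kinds of terms.

- Two agents coincide, or an agent is at a wall or on an escape path. These terms are negligible.
- The last agent of one queue is at $s$. It then also lies on the other arm, which is overfull.
- The agent in $G_{ab}$ is on $Y_a$ or $Y_b$. That arm is then overfull.

This proves the claim.

Let $\eta$ be the path from $c$ through $s$ to $a$. The chain $\eta\langle K\rangle+Y_c\langle K\rangle$ is supported on placements with an agent of $K$ on $Y_a$, so its product with $M$ is negligible. Therefore $\Xi\times G_{ab}\equiv M\times\eta\langle K\rangle$. The right-hand side is exact by Lemma A.1. ∎

### A.2 Proof of Theorem 5.2

**Theorem** (Triangle obstruction). *Let $n\ge2$. If the floor of a pillar-free room is covered by small triangles, then the room does not carry $\omega$.*

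*Proof.* Put $m=n-1$ and $X=X_n(R)$. We represent $\omega$ by a chain, deform that chain to fit the triangles, and show that each triangle contributes an exact chain.

**Step 1: a chain dual to $\omega$.** Define $E:\mathbb R^2\times[0,1]^m\to\mathbb R^{2n}$ by
$$E(p,t)=\big(p,\ (1-t_1)p+t_1o,\ \dots,\ (1-t_m)p+t_mo\big),$$
and let $Z=E_*(\overline U\times[0,1]^m)$. This is an $(n+1)$-chain whose boundary misses the open set $F_n\cap U^n$.

On that open set, measure the direction of each $z_j-z_0$ relative to the direction of $o-z_0$. This gives a submersion to $(S^1)^m$. It is homotopic to $\Gamma$, since $U$ is convex and $o\notin U$. One of its fibres is $Z\cap F_n\cap U^n$. Hence the value of $\omega$ on an $m$-cycle in $X$ is the intersection number of that cycle with $Z$.

If $Z$ is exact, it vanishes in $H_{n+1}(\mathbb R^{2n},\mathbb R^{2n}\setminus X)$, and all these intersection numbers are zero. So it suffices to prove that $Z$ is exact.

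**Step 2: bending the rays.** A *patch* is a rectangle $Q$ together with continuous semialgebraic maps $p:Q\to\mathbb R^2$ and $\gamma_1,\dots,\gamma_m:Q\times[0,1]\to\mathbb R^2$, such that each *ray* $\gamma_j(\xi,\cdot)$ runs from $p(\xi)$ to $o$. Let $Z(Q)$ be the pushforward of $Q\times[0,1]^m$ under
$$(\xi,t)\mapsto\big(p(\xi),\gamma_1(\xi,t_1),\dots,\gamma_m(\xi,t_m)\big).$$

Suppose a finite family of patches has the following two properties.

(a) After subdivision, their sides match in pairs carrying identical data, apart from sides on which $p$ misses $P$.

(b) The 2-chain $\sum p_*Q$ agrees with $\overline U$ near $P$.

We claim that $Z+\sum Z(Q)$ is then exact. Deform every ray linearly to the straight segment with the same endpoints, and consider the boundary of the chain swept out. The faces $t_j=0$ and $t_j=1$ are negligible, since there $z_j=z_0$ or $z_j=o$. By (a), the faces over the sides of the patches cancel or are negligible. What remains is
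$$\sum Z(Q)+E_*\Big(\big(\textstyle\sum p_*Q\big)\times[0,1]^m\Big).$$
By (b), the second term is $\equiv Z$. This proves the claim.

**Step 3: four patches for each triangle.** Let $a<b<c$ be one of the covering triangles, with tripod $Y$. For $p\in Y$, let $\gamma^a(p)$ be the path that runs within $Y$ to $a$ at constant speed during $[0,\frac12]$, and then follows $e_a$. Define $\gamma^b(p)$ similarly.

For the side $ab$, let $\eta_0$ be the straight path from $a$ to $b$, and let $\eta_1$ be the path through $s$. Parametrise both at unit speed on $[0,\|a-b\|]$, and put $\eta_\lambda=(1-\lambda)\eta_0+\lambda\eta_1$. Each $\eta_\lambda$ is 1-Lipschitz. The patch $Q_{ab}$ is the rectangle $[0,1]\times[0,\|a-b\|]$ with $p(\lambda,t)=\eta_\lambda(t)$. All its rays run back along $\eta_\lambda$ to $a$ at constant speed during $[0,\frac12]$, and then follow $e_a$. Define $Q_{ac}$ and $Q_{bc}$ in the same way, always sending the rays to the smaller endpoint. At $\lambda=1$, the rays of $Q_{ab}$ and $Q_{ac}$ are $\gamma^a$, while those of $Q_{bc}$ are $\gamma^b$.

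The fourth patch $Q_\star$ repairs this mismatch one agent at a time. It is the rectangle $[0,m]\times[0,\|b-c\|]$, where $p(\mu,t)$ is the point at distance $t$ from $b$ along $Y_b\cup Y_c$. For $\mu\in[j-1,j]$, its rays are
$$\gamma_i=\gamma^b(p)\ \ (i<j),\qquad \gamma_j=(j-\mu)\gamma^a(p)+(\mu-j+1)\gamma^b(p),\qquad\gamma_i=\gamma^a(p)\ \ (i>j).$$

We check (a). Each arm of $Y$ occurs twice with rays $\gamma^a$, among the sides $\lambda=1$ of $Q_{ab}$ and $Q_{ac}$ and the side $\mu=0$ of $Q_\star$. The side $\mu=m$ of $Q_\star$ matches the side $\lambda=1$ of $Q_{bc}$. On the sides where $t$ is extreme, $p$ is a wall. Finally, the data on a side $\lambda=0$ depend only on the corresponding pair of walls. Since the triangles cover the floor, these sides match in pairs or miss $P$.

We check (b). The sum of $p_*Q$ over the four patches has boundary $[a,b]+[a,c]+[b,c]$, so it is the solid triangle. Summing over all the triangles gives (b).

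By Step 2, it remains to show that $Z(Q)$ is exact for each patch.

**Step 4: the contribution of a triangle.** A side of a small triangle has integer length at most $(2n+1)/2$, hence at most $n$. A legal placement in the support of $Z(Q_{ab})$ has no agent on $e_a$, so it has all $n$ agents on a single path $\eta_\lambda$. This contradicts $(\ast)$. Thus $Z(Q_{ab})$ is negligible, and so are $Z(Q_{ac})$ and $Z(Q_{bc})$.

Now consider the part of $Q_\star$ with $\mu\in[j-1,j]$. Write $[p,a]_Y$ for the arc in $Y$ from $p$ to $a$. For fixed $p$, the parameters $(\mu,t_j)$ sweep out a 2-chain in the plane with boundary
$$[p,a]_Y+e_a+[p,b]_Y+e_b=Y_a+Y_b+e_a+e_b.$$
This 2-chain is therefore $G_{ab}$, whatever the value of $p$. Every other agent $i\ge1$ ranges over its own ray, and the part of that ray on an escape path contributes a negligible chain. Counting preimages for each fixed $z_0=p$, we obtain
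$$Z(Q_\star)\equiv\sum_{j=1}^m L_j\times G_{ab}.$$
Here agent $j$ lies in $G_{ab}$, and $L_j\subset Y^{n-1}$ is the set of placements of the other agents with
$$z_0\in Y_b\cup Y_c,\qquad z_i\in[z_0,b]_Y\ \ (0<i<j),\qquad z_i\in[z_0,a]_Y\ \ (i>j).$$

Whether a generic placement lies in $L_j$ depends only on which arm each agent is on, and on the order of the agents along the arms. So $L_j$ is a sum of arrangements $\Xi=Y_a\langle I\rangle\times Y_b\langle J\rangle\times Y_c\langle K\rangle$, each having agent $0$ in $J$ or $K$. We show that $\Xi\times G_{ab}$ is exact for each of them, and we may assume that $\Xi$ is not negligible.

If $K$ is non-empty, Lemma A.3 applies directly. Suppose that $K$ is empty, so that $J$ is non-empty. If $I$ were also empty, Lemma A.2 would give $\rho_a=\rho_c=\frac12$ and $\rho_b=n-\frac12$. The side lengths would then be $(n,n,1)$, which is excluded for a small triangle. So $I$ and $J$ are both non-empty. Now write
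$$\Xi\times G_{ab}=\Xi\times G_{ac}+\Xi\times G_{bc}.$$
By Lemma A.3, the first term is exact because $J$ is non-empty, and the second is exact because $I$ is non-empty.

Hence $Z(Q_\star)$ is exact for every triangle, and so $Z$ is exact. ∎

### A.3 Proof of Theorem 5.3

Let $R$ be pillar-free and carry $\omega$. Let $\Lambda$ be one of the following closed boxes:

- $[0,M]\times[0,N]$ in the coordinates $(u,v)$, where $M$ and $N$ are positive integers with $M+N=2n+1$; or
- $[0,h]^2$ in the coordinates $(x,y)$, where $h=\lfloor(2n+1)/3\rfloor$.

We claim that some translate of $\Lambda$ contains no wall. Suppose otherwise. Take a large square $\Delta\supset P$, and triangulate it so finely that each of $x,y,u,v$ varies by less than $1$ on every triangle. For each vertex $z$, choose a wall $f(z)\in z+\Lambda$, and extend $f$ linearly.

The map $f$ moves points by an amount bounded in terms of $\Lambda$. If $\partial\Delta$ is far enough from $P$, the linear homotopy from $\partial\Delta$ to $f(\partial\Delta)$ therefore misses $P$, and $f$ has degree one over a neighbourhood of $P$. Let $T$ be the set of triples of distinct walls that are the image of an odd number of triangles of $\Delta$. Modulo 2, the boundary of $T$ is the image of $\partial\Delta$. So $T$ covers the floor.

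In the first case, the $u$-coordinates of a triple in $T$ are integers that differ by less than $M+1$, hence by at most $M$. Likewise its $v$-coordinates differ by at most $N$. The perimeter is the sum of these two ranges, so it is at most $2n+1$. By symmetry we may assume $N\le n$, and we order the walls lexicographically by $(u,v)$. A side of length $n$ has $|\Delta u|+|\Delta v|=2n$, so $|\Delta u|\ge n$. Thus if $a<b<c$ and $\|a-b\|=\|b-c\|=n$, the $u$-coordinates of $a$ and $c$ differ by at least $2n$, and $\|a-c\|\ge n>1$. Every triangle in $T$ is therefore small.

In the second case, the same rounding shows that all sides have length at most $h$. As $3h\le2n+1$ and $h<n$, every triangle is small for any order on the walls.

In both cases Theorem 5.2 is contradicted, which proves the claim.

A wall-free translate of $[0,h]^2$ contains an $h\times h$ block of cells, which gives (3). Next take $M=2k$ and $N=2(n-k)+1$. A wall-free translate of this box meets at least $N$ diagonals. Lattice points on a diagonal are spaced two apart in $u$, so each of these diagonals contains at least $k$ cells. This gives (1). Finally,
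$$|R|=\sum_{k\ge1}\#\{\text{diagonals with at least }k\text{ cells}\}\ \ge\ \sum_{k=1}^n\big(2(n-k)+1\big)=n^2,$$
which is (2). ∎

### A.4 Proof of Proposition 5.4

Write $\mathcal S'=\mathcal S'_n(R)$. It is neither empty nor a point, so $n<|R|$. The grid graph of $R$ must then be connected. Otherwise two states would have different numbers of agents in some component, and no path could join them.

**There is a dance.** If no dance is admissible at any state, then $\mathcal S'$ is the discretised configuration space of the grid graph. Its fundamental group then embeds in a right-angled Artin group [CW04]. Such groups are bi-orderable [DT92], so roots in them are unique. But in $B_n$ the distinct elements $\sigma_1\sigma_2$ and $\sigma_2\sigma_1$ have the same cube. Hence some dance is admissible. It follows that $R$ contains a $2\times2$ block and that $|R|\ge n+3$.

Identify the plane with $\mathbb C$. For a loop in $\mathcal S'$, let $\varepsilon$ be the winding number of $\prod_{i<j}(z_i-z_j)^2$ about zero. This is the exponent sum of its braid. Let $\tau$ be a loop in which two agents exchange places by going halfway around the block, while the others stand outside it. Then $\varepsilon(\tau)=\pm1$.

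**There are no pillars.** Suppose that $\mathbb R^2\setminus P$ has a bounded component. This component contains a wall $w$, and some simple cycle $C$ of the grid graph winds around $w$. For a loop in $\mathcal S'$, let $\psi$ be the winding number of $\prod_i(z_i-w)$ about zero.

Choose a state with at least one agent and at least one empty cell on $C$. The agents on $C$ can each advance one step, one after another. Repeating this until each has gone around once gives a loop with $\psi\ne0$. On the other hand, $\psi(\tau)=0$. So $\psi$ and $\varepsilon$ are linearly independent in $H^1(\mathcal S';\mathbb Z)$. This is impossible, since the abelianisation of $B_n$ is $\mathbb Z$.

**The braiding map.** Let $n\ge6$, and regard $\beta_*$ as an endomorphism of $B_n$. Take the block together with one adjacent cell. Place three agents in these five cells and the other agents outside them. Two of the three can be exchanged in the block while the third waits in the extra cell. All three can be permuted cyclically by bringing them into the block and rotating. So the image of $\beta_*$ is non-abelian.

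Castel [Cas16] proved that for $n\ge6$, every endomorphism of $B_n$ with non-cyclic image has the form
$$\sigma_i\mapsto g\,\sigma_i^{\pm1}g^{-1}\zeta^k.$$
Here $g\in B_n$, $k\in\mathbb Z$ and the sign are independent of $i$, and $\zeta$ is the central full twist. Such a map multiplies exponent sums by $\pm1+kn(n-1)$. The image of $\beta_*$ contains a braid of exponent sum $\pm1$, so $k=0$. Hence $\beta_*$ is an isomorphism. ∎

### A.5 Proof of Theorem 3.1

Write $X=X_n(R)$. The floor of a stack is
$$P=\{(x,y):\ 0\le y\le q-1,\ \ l_{\lceil y\rceil}\le x\le r_{\lceil y\rceil}\}.$$

**Necessity.** An $n$-classifying room carries $\omega$, so $\Gamma$ maps $X$ onto the torus. Let $0\le a,b\le n-1$ with $a+b\ge n-1$. By surjectivity, there is a configuration in $X$ that has, as seen from agent $0$,

- $n-1-b$ agents due north-west;
- $n-1-a$ agents due north-east; and
- $a+b-(n-1)$ agents due south.

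The southern agents force $y_0\ge a+b-(n-1)$. The farthest agent to the north-west, or agent $0$ if there is none, therefore has height at least $a$. Similarly, the farthest agent to the north-east has height at least $b$. Taking $a=n-1$ shows that $q\ge n$. In general, the $x$-coordinates of these two agents lie in $[l_a,r_b]$ and differ by at least $(n-1-b)+(n-1-a)$. This is (1).

**Sufficiency.** Assume $q\ge n$ and (1). For $z\in F_n$ and $i\ne j$, write
$$i\to j\ \text{ if }\ x_j-x_i\ge|y_j-y_i|,\qquad\qquad i\uparrow j\ \text{ if }\ y_j-y_i\ge|x_j-x_i|.$$
Both relations are strict partial orders, and any two agents are comparable in at least one of them. Call this pair of relations the *pattern* $\Pi(z)$. For a pattern $\Pi$, define
$$X_\Pi=\{z'\in P^n:\ x'_j\ge x'_i+1\text{ whenever }i\to j,\ \ y'_j\ge y'_i+1\text{ whenever }i\uparrow j\},$$
$$F_\Pi=\{z'\in\mathbb R^{2n}:\ x'_j>x'_i\text{ whenever }i\to j,\ \ y'_j>y'_i\text{ whenever }i\uparrow j\}.$$
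Then $X_\Pi\subset X\cap F_\Pi$, and $F_\Pi$ is a convex subset of $F_n$. Every $z\in F_n$ lies in $F_{\Pi(z)}$, and every $z\in X$ lies in $X_{\Pi(z)}$.

*Each $X_\Pi$ is non-empty and contractible.* Let $\Pi=\Pi(z)$, and let $h_i\le n-1$ be the number of steps in a longest $\uparrow$-chain ending at $i$. Every point of $X_\Pi$ has $y'_i\ge h_i$. Lowering all the $y'_i$ linearly to $h_i$ preserves the inequalities, and it stays in $P^n$ because the rows are nested. So $X_\Pi$ deformation retracts onto a copy of the convex set
$$\{x'\in\mathbb R^n:\ l_{h_i}\le x'_i\le r_{h_i}\text{ for all }i,\ \ x'_j\ge x'_i+1\text{ whenever }i\to j\}.$$
This set is non-empty provided that
$$l_{h_i}+d\le r_{h_j}\quad\text{for every }\to\text{-chain from }i\text{ to }j\text{ with }d\ge0\text{ steps}.\tag{2}$$
Indeed, we can then take $x'_j$ to be the maximum of $l_{h_i}+d$ over all such chains ending at $j$.

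To prove (2), consider the given chain together with longest $\uparrow$-chains ending at $i$ and at $j$. In diagonal coordinates, a $\to$-step weakly increases both $u$ and $v$. An $\uparrow$-step weakly increases $u$ and weakly decreases $v$. An agent $k$ belonging to all three chains must therefore have $u_k=u_i$ and $v_k=v_j$ in the configuration $z$. There is at most one such agent, so
$$(d+1)+(h_i+1)+(h_j+1)\le2n+1,\qquad\text{that is,}\qquad d\le2n-2-h_i-h_j .$$
If $h_i+h_j\ge n-1$, then (2) follows from (1). Otherwise choose $a\ge h_i$ and $b\ge h_j$ with $a+b=n-1$. Then $r_{h_j}-l_{h_i}\ge r_b-l_a\ge n-1\ge d$, which again gives (2).

*The inclusion $X\hookrightarrow F_n$ is a homotopy equivalence.* Let $f$ be a map from a ball of any dimension to $F_n$ that sends the boundary sphere into the polyhedron $X$. After a homotopy of pairs, we may assume that $f$ is piecewise linear. Subdivide the ball so that the pattern is constant on each open simplex $\sigma$, and call this pattern $\Pi(\sigma)$.

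The relations are defined by closed inequalities, so they persist on passing to a face $\sigma'$ of $\sigma$. Hence $X_{\Pi(\sigma')}\subset X_{\Pi(\sigma)}$ and $F_{\Pi(\sigma')}\subset F_{\Pi(\sigma)}$. In particular, $f$ maps each closed simplex $\overline\sigma$ into $F_{\Pi(\sigma)}$, and into $X_{\Pi(\sigma)}$ if $\sigma$ lies in the boundary sphere.

Since the sets $X_\Pi$ are non-empty and contractible, induction over skeleta gives a map $g$ from the ball to $X$ that agrees with $f$ on the boundary and sends each $\overline\sigma$ into $X_{\Pi(\sigma)}$. The straight-line homotopy from $f$ to $g$ fixes the boundary, and on $\overline\sigma$ it stays in the convex set $F_{\Pi(\sigma)}\subset F_n$. So the inclusion is a weak homotopy equivalence, and hence a homotopy equivalence by Whitehead's theorem. By Lemma 2.3, the stack is $n$-classifying. ∎
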